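# Dimension-Sharp Estimation of Counterfactual Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual landscape records the probability of a different outcome at each distance and direction from a query. Its known uniform estimation rate, $(\log n/n)^{1/(m+2)}$, has unspecified dimension-dependent constants and assigns the same error to every probe. We determine the minimax risk jointly in the sample size $n$, the dimension $m$, and the loss exponent $q\in[1,\infty]$. A single estimator, **Level-Set Selection (LSS)**, attains the optimal uniform error up to a universal constant. For a bounded design density ratio, the same estimator improves on this error by a factor of order $\min\{1,q/m\}$ in every $L^q$ norm, and we prove that this factor is optimal. Thus the error at most probes is of order $m$ times smaller than the best possible uniform bound. We also find exact constants as $m\to\infty$ for $q=\infty$ and, under a uniform design, for $q=2$. Every nonnegative kernel smoother loses a factor of order $\sqrt m$ in $L^2$.

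## 1 Introduction

Reading a counterfactual landscape raises a statistical question: *how accurately can a finite sample locate different outcomes when there are many features?* The paper *Support-Aware Counterfactual Analysis* (Anonymous, 2027) introduces the landscape and answers this question for fixed dimension. Its Theorem 2 gives a kernel estimator with uniform error $O_{\mathbb P}((\log n/n)^{1/(m+2)})$, and its Theorem 3 gives a lower bound of order $n^{-1/(m+2)}$.

The logarithmic gap between these bounds is understood for fixed $m$ (Stone, 1982). The dependence on $m$ matters more. At this rate, a factor $m$ in the error corresponds to a factor $m^{m+2}$ in the sample size.

A cone-shaped bump shows what a uniform bound leaves out. On a ball of radius $h$, a bump of unit slope has height $h$. However, only a fraction $(1-t/m)^m\approx e^{-t}$ of the ball has height above $th/m$. An undetected bump therefore forces error $h$ at its tip, but only about $h/m$ at a typical point. It is not evident that any estimator can exploit this for all Lipschitz landscapes, and local averaging cannot.

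We construct **Level-Set Selection** (LSS), which does. Its basis is a finite family of candidates, one of which differs from the true landscape by a function with exponential tails at scale $h/m$. The logarithm of the size of this family is comparable to the number of cells in a partition of mesh $ch$, with $c$ universal. LSS finds a good candidate by testing on level sets, then corrects it to obtain a uniform guarantee.

The analysis **makes the uniform rate sharp in the dimension**, **determines how the error is distributed over probes**, and **separates optimal estimation from kernel smoothing**.

## 2 Problem Formulation

**Landscape and model.** Fix $m\ge2$ and a query $(\mathbf x,y)$. The reference cases are i.i.d. Case $i$ has distance–direction coordinates $V_i\in[0,\infty)\times\mathbb S^{m-1}$ relative to $\mathbf x$, and label $Z_i=\mathbb I[Y_i\ne y]$. The landscape is $p(\gamma)=\mathbb E[Z\mid V=\gamma]$. The probe domain and metric are
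$$\Gamma=[\underline d,\overline d]\times\mathbb S^{m-1},\qquad \operatorname{dist}((d,\theta),(d',\theta'))=|d-d'|+\angle(\theta,\theta'),$$
where $\underline d>0$ and $\ell=\overline d-\underline d>0$. We use the class $\mathcal P$ of Anonymous (2027), assumed nonempty:

- **(A1)** $p$ is $\Lambda$-Lipschitz, where $\Lambda>0$.
- **(A2)** $V$ has a density that is at most $f_{\max}$ everywhere and at least $f_{\min}>0$ on $[\underline d-d_0,\overline d+d_0]\times\mathbb S^{m-1}$, for a fixed $d_0\in(0,\underline d/2]$.

The density is unknown and need not be continuous. Our lower bounds use the *flat design*, whose density equals $f_{\min}$ on $[\underline d-d_0,d_1]\times\mathbb S^{m-1}$, with $d_1$ chosen to give total mass one. It satisfies (A2) because $\mathcal P$ is nonempty.

**Loss.** Let $\mu$ be the uniform probability measure on $\Gamma$. Write $\|\cdot\|_q$ for the $L^q(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum over $\Gamma$. The minimax risk is
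$$\mathcal R_q=\inf_{\widetilde p}\sup_{P\in\mathcal P}\big(\mathbb E\|\widetilde p-p\|_q^2\big)^{1/2}.$$

**Scales.** Put $\nu=nf_{\min}|\mathbb S^{m-1}|$ and $K=f_{\max}/f_{\min}$. Every Borel set $A\subseteq\Gamma$ satisfies
$$\nu\ell\,\mu(A)\le n\Pr(V\in A)\le K\nu\ell\,\mu(A).\tag{1}$$
Define
$$\rho=(\Lambda^2\nu)^{-\frac1{m+2}},\qquad L=\max\{1,\log(\ell\rho^{-m})\},\qquad \varepsilon_q=\Lambda\rho\,\min\{q,L\}^{\frac1{m+2}}.$$
With the other parameters fixed, $\varepsilon_\infty\asymp(\log n/n)^{1/(m+2)}$. Throughout, we assume
$$\zeta:=\frac{\rho L^{1/(m+2)}}{\min\{1,\ell,1/\Lambda\}}\le c_0,\tag{2}$$
where $c_0$ is a universal constant fixed below. This says that $\varepsilon_\infty$ is a small fraction of $\min\{\Lambda,\Lambda\ell,1\}$, and it holds for all large $n$. It implies $L=\log(\ell\rho^{-m})\ge m\log(1/\zeta)\ge m$ and $n\ge\nu\ell\ge2$. The letters $c$ and $C$ denote positive universal constants.

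## 3 Level-Set Selection

Fix $C_0=2^{31}$ and $c_0=1/(8C_0)$; these values are not optimized. Set
$$h=C_0\rho,\qquad h_k=2^kh,\qquad h_*=\min\{1,\ell\},\qquad s=\frac{14\Lambda h}{m},\qquad\kappa=\lceil\log K\rceil .$$
By (2), $h\le h_*$ and $s\le1$. Split the sample into two parts, each of size at least $n/3$.

### 3.1 Coarse Intervals

For each $k\ge0$, take the partition of $\Gamma$ with mesh $\min\{h_k,h_*\}$ from Lemma 1. Let $H_k(\gamma)$ be the mean first-part label in the cell containing $\gamma$, or $1/2$ if that cell is empty. Define
$$I_k(\gamma)=[H_k(\gamma)-2\Lambda h_k,\ H_k(\gamma)+2\Lambda h_k].$$

### 3.2 Testing on Level Sets

If $\kappa>m$, set $\widehat u\equiv1/2$. Otherwise, let $\mathcal F$ consist of the $\Lambda$-Lipschitz functions $u:\Gamma\to[0,1]$ with $\|u-H_0\|_2\le2^{m+1}\Lambda h$. Its $L^2$ diameter is at most $4^ms$, so Proposition 1 supplies a finite set $\mathcal N\subseteq\mathcal F$. Since $H_0$ has finitely many possible values, this choice is measurable.

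Put $b_j=(2j+2\kappa+1)s$. For each ordered pair $(u,u')$ in $\mathcal N$ and each $j\in\{1,\dots,m\}$, let $A=\{u-u'>4b_j\}$. Whenever $\mu(A)\ge4^{-j}$, run a test on the second part of the sample using
$$\sum_i\mathbb I[V_i\in A]\Big(Z_i-\frac{u(V_i)+u'(V_i)}2\Big).\tag{3}$$
If this sum is nonnegative, $u'$ loses. Otherwise $u$ loses. Let $\widehat u$ be the first candidate that never loses, or $1/2$ if there is none.

### 3.3 Enforcing the Uniform Guarantee

At each probe $\gamma$, project $\widehat u(\gamma)$ successively onto $I_0(\gamma),I_1(\gamma),\dots$. The values remain in $[0,1]$ and stop changing once $2\Lambda h_k\ge1$. The final value is the LSS estimate $\widehat p(\gamma)$.

## 4 Theoretical Analysis

How does the optimal error depend on dimension? Which constants emerge when the dimension is large? Can a kernel smoother attain them? This section gives the answers. Appendix A contains the formal statements and proofs.

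**Recovering the landscape in every norm.** Theorems 1 and 2 show that, under (2), for all $m\ge2$ and $1\le q\le\infty$,
$$\boxed{\;c\,\min\Big\{1,\frac qm\Big\}\,\varepsilon_q\ \le\ \mathcal R_q\ \le\ C\,\min\Big\{1,\frac{q+\log K}m\Big\}\,\varepsilon_q.\;}\tag{4}$$
LSS attains all these upper bounds at once. The two sides agree up to a universal factor whenever $q\ge\min\{m,\log K\}$, and up to $C(1+\log K)$ in general. The upper bounds use the design only through (1). If the design density is known, random thinning therefore replaces $K$ by one.

At $q=\infty$, (4) strengthens Theorems 2 and 3 of Anonymous (2027): the bounds match, and their ratio depends on neither $m$ nor $K$. The remaining exponents describe the error below its maximum. For $1\le t\le m$,
$$\mathbb E\,\mu\Big\{|\widehat p-p|>C\,\frac{t+\log K}{m}\,\Lambda\rho\Big\}\le e^{-t}.\tag{5}$$
Hölder's inequality also turns (4) into a bound that is uniform over regions, including regions chosen after seeing the data:
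$$\mathbb E\sup_{\mu(A)\ge e^{-q}}\frac1{\mu(A)}\int_A|\widehat p-p|\,d\mu\le C\min\Big\{1,\frac{q+\log K}m\Big\}\varepsilon_q .$$

**Identifying the constants.** Theorem 3 shows that, as $m\to\infty$ and $\zeta\to0$ at any relative speed,
$$\mathcal R_\infty\sim\varepsilon_\infty,\qquad\text{and, if }K=1,\qquad\mathcal R_2\sim\frac em\,\varepsilon_2 .$$

**Separating LSS from local averaging.** Proposition 2 shows that every average of labels with nonnegative, design-dependent weights has worst-case $L^2$ risk at least $c\Lambda\rho/\sqrt m$. This includes the kernel estimator of Anonymous (2027) at every bandwidth and directional concentration. For bounded $K$, such an estimator needs at least $(c_K\sqrt m)^{m+2}$ times as many cases to match LSS, where $c_K>0$ depends only on $K$.

## 5 Related Work

For fixed dimension, Stone (1982) established the optimal $L^q$ and uniform regression rates, including the logarithm. Exact uniform constants were obtained by Korostelev (1993) and Donoho (1994), for random designs by Bertin (2004) and Gaïffas (2007), and on manifolds by Bubenik et al. (2010). We claim no novelty for the order in $n$ at fixed $m$.

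For growing dimension, McDonald (2017) studies density estimation with smoothness greater than one, and Lu et al. (2024) compute Pinsker constants for inner-product kernel classes on spheres. The closest works on Lipschitz functions are Hsu et al. (2021), on approximation over the cube, and Bizeul & Klartag (2025), on entropy and learning under log-concave measures. Both use low-degree approximation in $L^2$, as our Lemma 2 does. To our knowledge, the passage from that bound to exponential tails in Proposition 1, the resulting factor $q/m$, and the limits in Theorem 3 have not appeared in the literature.

Several tools are borrowed. Proposition 1 combines the greedy decomposition of Frieze & Kannan (1999) with De Giorgi-type truncation, in the spirit of the derivation of concentration from a spectral gap (Gromov & Milman, 1983). Selection by pairwise tests follows Birgé (1983) and Yatracos (1985), and the interval correction is a variant of Lepski's (1990) method. The lower bounds use Assouad's hypercube (see Tsybakov, 2009), random partitions as in Lee & Naor (2005), and Gaussian priors as in Pinsker (1980).

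## 6 Conclusion

One estimator can attain the optimal uniform landscape error while being more accurate, by a factor of order $m$, at most probes. For bounded density ratios, (4) determines this behavior for every $q$. We do not know whether the additive $\log K$ is necessary. LSS also uses $\Lambda$, $f_{\min}$, and $f_{\max}$, has large constants, and searches a very large candidate set. Attaining (4) efficiently remains open.

## A Detailed Proof

### A.1 Probe Geometry

Let $\operatorname{cap}(t)$ be the normalized measure of a spherical cap of angular radius $t$. Put $v(r)=\frac2\ell\int_0^r\operatorname{cap}(t)\,dt$, and let $B(\gamma,r)$ denote a metric ball.

**Lemma 1** (Balls, cells, and local means)**.**

*(i) For $\gamma\in\Gamma$, $0<r\le\min\{1,\ell/2\}$, and $0<\lambda\le1$,*
$$\tfrac12v(r)\le\mu(B(\gamma,r))\le v(r),\qquad v(\lambda r)\ge\lambda^mv(r),\qquad\frac{\sin^mr}{2m^2}\le\ell v(r)\le r^m.$$
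*Under the flat design, the expected number of cases in $B(\gamma,r)$ is at most $\nu r^m$.*

*(ii) For $0<r\le h_*$, there is a Borel partition of $\Gamma$ whose cells have diameter at most $r$ and measure at least $(r/26)^m/\ell$.*

*(iii) Let $\bar Z$ be the mean label of those among $n'$ cases that fall in $A$, or $1/2$ if there are none. If every point of $A'$ is within distance $r$ of every point of $A$, then for $a>0$,*
$$\Pr\Big(\sup_{A'}|\bar Z-p|>\Lambda r+a\Big)\le2\exp\big(-\tfrac34n'\Pr(V\in A)\,a^2\big).$$

*Proof.* We have $\operatorname{cap}(t)=\int_0^t\sin^{m-2}\big/\int_0^\pi\sin^{m-2}$, and the denominator lies in $[2/(m-1),\pi]$. Hence, for $t\le1$,
$$\frac{\sin^{m-1}t}{\pi(m-1)}\le\operatorname{cap}(t)\le\frac{t^{m-1}}2.$$
Concavity of sine on $[0,\pi]$ gives $\operatorname{cap}(\lambda t)\ge\lambda^{m-1}\operatorname{cap}(t)$. In particular, $\operatorname{cap}(t)\ge(t/\pi)^{m-1}$. A full ball has volume $|\mathbb S^{m-1}|\ell v(r)$, and at least one of its radial halves lies in $\Gamma$. Integrating the cap bounds proves (i).

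For (ii), divide the radial interval into equal pieces with length in $[r/3,r/2]$. On the sphere, take the Voronoi cells of a maximal $r/4$-separated set. Each has diameter at most $r/2$ and contains an open cap of radius $r/8$. Products of these pieces have the required properties, since $8\pi<26$.

For (iii), we may assume $a\le1$. Given the design, Hoeffding's inequality bounds the probability by $2e^{-2Na^2}$, where $N$ is the count in $A$. Average over the binomial law of $N$ and use $1-e^{-2a^2}\ge3a^2/4$. □

**Lemma 2** (Low-frequency approximation)**.** *For $a,k>0$, let $\mathcal V_{a,k}$ be spanned by the functions $\cos(\pi j(d-\underline d)/\ell)\,Y(\theta)$, where $0\le j\le a\ell$ is an integer and $Y$ is a spherical harmonic of degree at most $k$. Let $\Pi$ be the orthogonal projection onto this space. For every $\Lambda'$-Lipschitz $g$ on $\Gamma$,*
$$\|g-\Pi g\|_2^2\le\Lambda'^2(a^{-2}+k^{-2})\,\mu\{g\ne0\},\qquad\dim\mathcal V_{a,k}\le2e(1+a\ell)\Big(\frac{e(k+m)}m\Big)^{m-1}.$$

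*Proof.* Expand $g$ in the orthonormal basis of cosines times harmonics. By Bessel's inequality for $\partial_dg$, the squared coefficients with $j>a\ell$ sum to at most $a^{-2}\|\partial_dg\|_2^2$. A harmonic of degree $i$ has Laplace eigenvalue $i(i+m-2)\ge i^2$. So the squared coefficients with $i>k$ sum to at most $k^{-2}\|\nabla_\theta g\|_2^2$. Both derivatives are bounded by $\Lambda'$ and vanish almost everywhere on $\{g=0\}$.

For integer $k$, the harmonics of degree at most $k$ have dimension $\binom{k+m-1}{m-1}+\binom{k+m-2}{m-1}$. The dimension bound follows from $\binom Ni\le(eN/i)^i$ and $(m/(m-1))^{m-1}\le e$. □

### A.2 Finite Approximation with Exponential Tails

**Proposition 1** (Candidate set)**.** *Let $0<h\le h_*$ and $s=14\Lambda h/m$. Let $\mathcal F$ be a set of $\Lambda$-Lipschitz functions on $\Gamma$ with $L^2$ diameter at most $4^ms$. There is $\mathcal N\subseteq\mathcal F$ with $|\mathcal N|\le\exp(2^{26m}\ell h^{-m})$ such that every $p\in\mathcal F$ has some $u\in\mathcal N$ satisfying*
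$$\int_{\{|p-u|>(2j+1)s\}}|p-u|\,d\mu\le2s\,4^{-j},\qquad j=1,\dots,2m.\tag{6}$$

*Proof.* Let $\mathcal V=\mathcal V_{m/h,\,m/h}$. By Lemma 2, its dimension satisfies $D\le2m\ell(2e/h)^m\le\ell(11/h)^m$. Put $\eta=4^{-2m-1}s$ and $x=4^{3m+1}$, so the diameter of $\mathcal F$ is at most $x\eta$.

Choose an $\eta$-net $\mathcal V_0$ of the ball of radius $x\eta$ in $\mathcal V$, with at most $(3x)^D$ elements. For $\chi\in\mathcal V_0$, define
$$w_\chi=\operatorname{sign}(\chi)\,\mathbb I[|\chi|>s].$$
Let $\mathcal W$ consist of zero and all $\pm w_\chi$. Then $\log|\mathcal W|\le D\log(9x)\le4Dx$.

*Encoding.* Fix $p_*\in\mathcal F$. Given $p\in\mathcal F$, start with the residual $R=p-p_*$. While some $w\in\mathcal W$ has $\langle w,R\rangle>\eta$, record the first such $w$ and replace $R$ by $R-\eta w$. Each step lowers $\|R\|_2^2$ by at least $\eta^2$, so there are at most $x^2$ steps. Pad the record with zeros to length $x^2$.

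Let $\mathcal N$ contain one function for each record that occurs. Then
$$\log|\mathcal N|\le4Dx^3=256\cdot4^{9m}D\le2^{26m}\ell h^{-m}.$$
Suppose $u\in\mathcal N$ has the same record as $p$. Then $g=p-u$ is the difference of their final residuals. Since $\mathcal W$ is symmetric,
$$\langle w,g\rangle\le2\eta\qquad\text{for all }w\in\mathcal W.\tag{7}$$

*Truncation.* Fix $t\ge s$ and let $g_t=\operatorname{sign}(g)(|g|-t)_+$. This function is $2\Lambda$-Lipschitz, vanishes outside $\{|g|>t\}$, and has norm at most $x\eta$. Choose $\chi\in\mathcal V_0$ within $\eta$ of $\Pi g_t$, and put $\Delta=\chi-g_t$. Orthogonality and Lemma 2 give
$$\|\Delta\|_2^2\le\eta^2+8(\Lambda h/m)^2\mu\{|g|>t\}\le\eta^2+\frac{s^2}{24}\,\mu\{|g|>t\}.\tag{8}$$
We claim that, pointwise,
$$|g|\,\mathbb I[|g|>t+2s]\le w_\chi g+6t\Delta^2/s^2.\tag{9}$$
This is clear if $w_\chi g=|g|$. Otherwise $g\neq0$ and $\chi\operatorname{sign}(g)\le s$, so $|g|\le t+s+|\Delta|$. There are two cases.

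- If $|\Delta|\le s$, the left side of (9) is zero. Also $\chi\operatorname{sign}(g)\ge-s$, so $w_\chi=0$ and (9) holds.
- If $|\Delta|>s$, then $|g|\le t+s+|\Delta|\le3t\Delta^2/s^2$. The right side of (9) is then at least $-|g|+2|g|$.

*Iteration.* Let $T(t)=\int_{\{|g|>t\}}|g|\,d\mu$. Integrating (9) and applying (7) and (8) gives
$$T(t+2s)\le\tfrac14\,t\,\mu\{|g|>t\}+2\eta+6t\eta^2/s^2.$$
Take $t=t_j=(2j+1)s$ with $0\le j<2m$. The last term is at most $24m\,4^{-2m-1}\eta\le\eta$. Moreover, $t_0\mu\{|g|>t_0\}\le s$ and $t_j\mu\{|g|>t_j\}\le T(t_j)$. Induction yields $T(t_j)\le s4^{-j}+4\eta\le2s4^{-j}$ for $1\le j\le2m$. □

### A.3 Landscape Estimation

**Theorem 1** (Dimension-sharp estimation rate)**.** *Assume (2). For every $P\in\mathcal P$ and $q\in[1,\infty]$, LSS satisfies*
$$\big(\mathbb E\|\widehat p-p\|_q^2\big)^{1/2}\le C\min\Big\{1,\frac{q+\log K}m\Big\}\varepsilon_q.$$
*It also satisfies (5). Finally, for every $t\ge L$ with $\rho t^{1/(m+2)}\le c_0h_*$,*
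$$\Pr\big(\|\widehat p-p\|_\infty>C\Lambda\rho\,t^{1/(m+2)}\big)\le e^{-t}.$$

*Proof.* **Step 1: the intervals.** Call a level-$k$ cell *bad* if $p(\gamma)\notin I_k(\gamma)$ at some point of the cell. By Lemma 1(ii)–(iii), this has probability at most $2e^{-\vartheta_k}$, where
$$\vartheta_k=\tfrac14\nu\Lambda^2h_k^2\big(\min\{h_k,h_*\}/26\big)^m,\qquad\vartheta_{k+1}\ge4\vartheta_k .$$
For $t\ge1$ with $\rho t^{1/(m+2)}\le c_0h_*$, let $k(t)$ be the least $k\ge0$ such that $2^k\ge t^{1/(m+2)}$. Then
$$h_{k(t)}\le2C_0\rho\,t^{1/(m+2)}\le h_*,\qquad\vartheta_{k(t)}\ge(C_0/26)^{m+2}t\ge8mt.\tag{10}$$
In particular, $\vartheta_0\ge8m$. If $q\ge1$ and $\vartheta_k\ge8q$, then $2^{(i+1)q}\le e^{4^iq}$ gives
$$\sum_{i\ge0}(4\Lambda h_{k+i+1})^q\,2e^{-\vartheta_{k+i}}\le(4\Lambda h_k)^q\,4e^{-7\vartheta_k/8}\le(4\Lambda h_k)^qe^{-\vartheta_k/2}.\tag{11}$$

Let $\tau(\gamma)$ be the least $k\ge0$ such that no cell containing $\gamma$ is bad at any level $k'\ge k$. Projection onto an interval containing $p(\gamma)$ cannot increase the error. Therefore
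$$|\widehat p-p|(\gamma)\le4\Lambda h_{\tau(\gamma)},\qquad\text{and}\qquad|\widehat p-p|(\gamma)\le|\widehat u-p|(\gamma)\ \text{ if }\tau(\gamma)=0.\tag{12}$$
We have $\Pr(\tau(\gamma)=k+1)\le2e^{-\vartheta_k}$. Applying (11) at $k=k(q)$ gives
$$\big(\mathbb E\|\widehat p-p\|_q^q\big)^{1/q}\le C\varepsilon_q,\qquad1\le q\le L.\tag{13}$$

**Step 2: the uniform error.** Every level has at most $\ell(26/h)^m\le e^L$ cells. So $\tau^*=\max_\gamma\tau(\gamma)$ satisfies $\Pr(\tau^*=k+1)\le2e^{L-\vartheta_k}$. For $t$ as in the theorem and $k=k(t)$, (10) and (11) give
$$\mathbb E\big[(4\Lambda h_{\tau^*})^2\,\mathbb I[\tau^*>k]\big]\le(4\Lambda h_k)^2e^{L-4mt}\le(4\Lambda h_k)^2e^{-t}.$$
This proves the deviation bound. Taking $t=L$ proves the risk bound for $q=\infty$, and hence for all $q\ge L$.

**Step 3: the candidate set.** Assume $\kappa\le m$. Lemma 1(iii) gives
$$\Pr\big(|H_0-p|(\gamma)>(1+a)\Lambda h\big)\le2e^{-\vartheta_0a^2},\qquad a>0.$$
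Integrating shows that $\mathbb E\|H_0-p\|_2^2\le4(\Lambda h)^2$. By Markov's inequality, $p\in\mathcal F$ with probability at least $1-4^{-m}$.

Condition on a first part for which $p\in\mathcal F$. Let $u_0\in\mathcal N$ satisfy (6), and put $g=p-u_0$. Using (6) at index $j+\kappa$ gives
$$\int_{\{|g|>b_j\}}|g|\,d\mu\le\frac{2s\,4^{-j}}K,\qquad j=1,\dots,m.\tag{14}$$

**Step 4: selection.** Consider a test with $u'=u_0$; the case $u=u_0$ is symmetric. On its set $A$,
$$p-\frac{u+u_0}2\le|g|-2b_j\le-b_j+|g|\,\mathbb I[|g|>b_j].$$
Write $P_A=\Pr(V\in A)\ge4^{-j}\nu\ell/n$. By (1) and (14), a summand $X$ of (3) satisfies
$$\mathbb EX\le-(b_j-2s)P_A\le-sP_A,\qquad|X|\le1,\qquad\mathbb EX^2\le P_A.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb Ee^{sX/2}\le\exp(-s^2P_A/4)$. Thus $u_0$ loses this test with probability at most
$$\exp(-\nu\ell s^24^{-m}/12)\le\exp(-2^{27m}\ell h^{-m}).$$
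Here we used $\nu s^2=196\,C_0^{m+2}h^{-m}/m^2$ and $m^2\le4^m$.

The candidate $u_0$ takes part in at most $2m|\mathcal N|$ tests, and $\ell h^{-m}\ge1$. By Proposition 1 and a union bound, it never loses with probability at least $1-4^{-m}$.

On that event, both $\widehat u$ and $u_0$ are undefeated, so no test between them was run. Hence $\mu\{|\widehat u-u_0|>4b_j\}\le2\cdot4^{-j}$. Also, (14) gives $\mu\{|g|>b_j\}\le4^{-j}$. Including the two failure probabilities,
$$\mathbb E\,\mu\{|\widehat u-p|>5b_j\}\le5\cdot4^{-j},\qquad j=1,\dots,m.\tag{15}$$

**Step 5: moments.** Suppose $q+\log K\le m$, so that $\kappa\le m$. Let $\xi=\min\{|\widehat u-p|,4\Lambda h\}$. Since $4\Lambda h\le ms$, the bound (15) holds for $\xi$ at every integer $j\ge1$. Integrating this geometric tail gives $(\mathbb E\|\xi\|_q^q)^{1/q}\le Cs(q+\kappa)$. By (12), and (11) at $k=0$,
$$\mathbb E\|\widehat p-p\|_q^q\le\mathbb E\|\xi\|_q^q+(ms)^qe^{-m}\le\mathbb E\|\xi\|_q^q+(qs)^q.$$
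Together with (13), this proves
$$\big(\mathbb E\|\widehat p-p\|_q^q\big)^{1/q}\le C\min\Big\{1,\frac{q+\log K}m\Big\}\varepsilon_q,\qquad1\le q\le L.$$
Jensen's inequality gives the stated risk bound for $2\le q\le L$. The case $q<2$ follows from $q=2$. Markov's inequality at $q=t$ gives (5), because $\varepsilon_t\le2\Lambda\rho$ for $t\le m$. □

### A.4 Minimax Optimality

From here on, $h$ is defined separately in each argument. We use two standard facts. First, for $0\le x\le1/4$, the Kullback–Leibler divergence between the Bernoulli laws with means $1/2\pm x$ is at most $16x^2$. Second, every test between two equally likely hypotheses with divergence $\mathrm{KL}$ errs with probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Chapter 2).

**Theorem 2** (Minimax lower bound)**.** *Assume (2). Let $q\in[1,\infty]$ and $Q=\min\{q,L\}$. For every estimator $\widetilde p$, there is $P\in\mathcal P$ under which, with probability at least $1/1100$,*
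$$\mu\Big\{|\widetilde p-p|\ge\frac1{64}\min\Big\{1,\frac qm\Big\}\varepsilon_q\Big\}\ge\frac{e^{-Q/2}}{512}.$$
*Consequently, $\mathcal R_q\ge c\min\{1,q/m\}\varepsilon_q$.*

*Proof.* Use the flat design. Set
$$h=\rho(Q/16)^{1/(m+2)},\qquad\beta=\tfrac18\min\{1,Q/m\},\qquad v=v(h),\qquad M=\lfloor1/(2v)\rfloor.$$
Then $\Lambda h\ge\varepsilon_q/2$ and $(1-\beta)^m\ge e^{-Q/4}$. Lemma 1 and (2) give $v\le\min\{1/4,Qe^{-L}\}$, so $M\ge1/(4v)$.

*Disjoint perturbations.* For centers $z_1,\dots,z_M\in\Gamma$, define on $[0,\infty)\times\mathbb S^{m-1}$
$$\phi_j(\gamma)=\tfrac12\Big(\min\big\{h,\min_{k\ne j}\operatorname{dist}(\gamma,z_k)\big\}-\operatorname{dist}(\gamma,z_j)\Big)_+.$$
Each $\phi_j$ is 1-Lipschitz and at most $h/2$. The sets $\{\phi_j>0\}$ are disjoint, and the $j$th lies in $B(z_j,h)$. Let $A_j=\Gamma\cap\{\phi_j\ge\beta h/2\}$ and $a_j=\mu(A_j)\le v$.

Draw the centers independently from $\mu$. A point of $\Gamma$ lies in $A_j$ if $z_j$ is within distance $(1-\beta)h$ and no other center is within distance $h$. Lemma 1 therefore gives
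$$\mathbb E\sum_ja_j\ge M\cdot\tfrac12(1-\beta)^mv\cdot(1-v)^{M-1}\ge e^{-Q/4}/16.$$
Fix centers with $\sum_ja_j\ge e^{-Q/4}/16$. For independent uniform signs $\omega_j$, let
$$p_\omega=\tfrac12+\tfrac\Lambda2\sum_j\omega_j\phi_j .$$
At most two summands contribute to any difference $p_\omega(\gamma)-p_\omega(\gamma')$, so $p_\omega$ is $\Lambda$-Lipschitz. Also $|p_\omega-1/2|\le\Lambda h/4\le1/4$.

*Testing the signs.* Call $j$ *light* if $B(z_j,h)$ contains at most $4\nu h^m$ cases. Each index fails to be light with probability at most $1/4$. By Markov's inequality, the light indices carry at least half of $\sum_ja_j$ with probability at least $1/2$. Condition on such a design.

For light $j$, the divergence between the two values of $\omega_j$ is at most $4\nu h^m\Lambda^2h^2=Q/4$. Its Bayes error is therefore at least $\alpha=e^{-Q/4}/4$.

Set $\widetilde\omega_j=1$ if $\widetilde p\ge1/2$ on at least half of $A_j$, and $\widetilde\omega_j=-1$ otherwise. Then
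$$\mu\{|\widetilde p-p_\omega|\ge\Lambda\beta h/4\}\ge\tfrac12\sum_ja_j\,\mathbb I[\widetilde\omega_j\ne\omega_j].\tag{16}$$
Given all the data, the signs are independent, and the Bayes rule minimizes each conditional error probability. So the sum in (16) stochastically dominates the corresponding sum for the Bayes rule. Given only the design, the Bayes errors are independent, because they involve distinct signs and disjoint sets of labels. Hence the sum dominates $S=\sum_{j\text{ light}}a_j\xi_j$, where the $\xi_j$ are independent Bernoulli$(\alpha)$ variables.

Now $\mathbb ES\ge e^{-Q/2}/128$ and $\operatorname{Var}S\le v\,\mathbb ES$. Moreover, $v/\mathbb ES\le128Le^{-L/2}\le128$. The Paley–Zygmund inequality gives $\Pr(S\ge\mathbb ES/2)\ge1/516$.

Since $L\ge m$, we have $\Lambda\beta h/4\ge\min\{1,q/m\}\varepsilon_q/64$. Thus the event in the theorem has probability at least $1/1032$ on average over $\omega$, and hence for some $\omega$. The risk bound follows because $(e^{-Q/2}/512)^{1/q}\ge e^{-1/2}/512$. □

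### A.5 Exact Constants in High Dimension

**Theorem 3** (Limiting constants)**.** *Consider any sequence of problems with $m\to\infty$ and $\zeta\to0$. Then $\mathcal R_\infty/\varepsilon_\infty\to1$. If $K=1$, then also $m\mathcal R_2/\varepsilon_2\to e$.*

*Proof.* Write $\bar\rho=\rho L^{1/(m+2)}$. We have $\varepsilon_\infty=\Lambda\bar\rho$, $\varepsilon_2\sim\Lambda\rho$, $\bar\rho\to0$, and $L/m\to\infty$. Fix $\eta\in(0,1/2)$. All inequalities below hold sufficiently far along the sequence.

**Uniform upper bound.** Let $h=(1+\eta)\bar\rho$, and take the partition with mesh $h/m$. It has at most $e^L(26m)^m\le e^{mL}$ cells. In each cell, fix a point $\gamma$ and estimate $p$ by the mean label in $B(\gamma,h)\cap\Gamma$.

Since $\sin h\ge(1+\eta/2)\bar\rho$, Lemma 1 shows that the error on a cell exceeds $\Lambda h(1+1/m)+x\Lambda\bar\rho$ with probability at most $2e^{-\Theta x^2}$, where
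$$\Theta=\frac{L(1+\eta/2)^m}{6m^2}.$$
By a union bound, the largest positive excess $x$ has second moment at most $(mL+2)/\Theta\to0$. Thus $\limsup\mathcal R_\infty/\varepsilon_\infty\le1+\eta$.

**Uniform lower bound.** Use the flat design, and define $h\sim\bar\rho$ by $\nu\Lambda^2h^{m+2}=L/(64m)$. A maximal $2h$-separated set $\{z_j\}\subset\Gamma$ has size
$$M\ge\ell(2h)^{-m}\ge e^L2^{-m}/L\ge e^{L/2}.$$
By separation, $p_\omega=\frac12+\Lambda\sum_j\omega_j(h-\operatorname{dist}(\cdot,z_j))_+$ is $\Lambda$-Lipschitz for all signs $\omega_j$.

With probability at least $1-2/m$, at least half of the balls $B(z_j,h)$ contain at most $m\nu h^m$ cases each. For each such ball, the divergence between its two signs is at most $L/4$. Under independent uniform signs, the probability of guessing all of them is therefore at most
$$2/m+(1-e^{-L/4}/4)^{M/2}\to0.$$
Uniform error below $\Lambda h$ would identify every sign. Hence $\liminf\mathcal R_\infty/\varepsilon_\infty\ge1$.

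**Quadratic upper bound.** Let $K=1$, $a=m^2/\rho$, and $k=(1-\eta)m/(e\rho)$. For each element $\varphi$ of an orthonormal basis of $\mathcal V_{a,k}$, estimate $\langle p,\varphi\rangle$ by $(\nu\ell)^{-1}\sum_{i:V_i\in\Gamma}Z_i\varphi(V_i)$. This is unbiased and has variance at most $1/(\nu\ell)$. By Lemma 2, the squared risk is at most
$$\Lambda^2(a^{-2}+k^{-2})+4em^2(1-\eta+e\rho)^{m-1}\Lambda^2\rho^2=(1+o(1))\Big(\frac{e\Lambda\rho}{(1-\eta)m}\Big)^2.$$

**Quadratic lower bound.** Now set
$$k=\Big\lceil\frac{(1+\eta)m}{e\rho}\Big\rceil,\qquad\sigma=\frac{1-\eta}{\sqrt{k(k+m)}}\sim\frac{1-\eta}{1+\eta}\,\frac{e\rho}m.$$
Let $Y_1,\dots,Y_N$ be a basis of the harmonics of degree at most $k$, orthonormal for normalized surface measure. Stirling's bound gives
$$N\ge\frac{k^{m-1}}{(m-1)!}\ge\frac1{em}\Big(\frac{1+\eta}\rho\Big)^{m-1}.$$
Define $G=\sigma N^{-1/2}\sum_i\xi_iY_i$ with independent standard normal $\xi_i$. Its 1-Lipschitz envelope is $\overline G(\theta)=\sup_{\theta'}\{G(\theta')-\angle(\theta,\theta')\}$. We first show that
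$$\mathbb E(\overline G(\theta)-G(\theta))^2=o(\sigma^2).\tag{17}$$

By rotation invariance, $G(\theta)$ has variance $\sigma^2$. For the same reason, every unit tangential derivative has variance at most $(1-\eta)^2/(m-1)$. The exponential map of the sphere is 1-Lipschitz. So $X_z=G(\exp_\theta z)-G(\theta)$, indexed by $z\in\mathbb R^{m-1}$, satisfies
$$\mathbb E(X_z-X_{z'})^2\le(1-\eta)^2|z-z'|^2/(m-1).$$

We use two Gaussian inequalities (Boucheron et al., 2013). Sudakov–Fernique states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Borell–TIS states that the supremum exceeds its mean by $x$ with probability at most $e^{-x^2/(2w)}$, if all variances are at most $w$.

Let $S(t)=\sup_{|z|\le t}X_z$. Comparison with a linear Gaussian process gives $\mathbb ES(t)\le(1-\eta)t$. In Borell–TIS we may take either $w=t^2/(m-1)$ or $w=4\sigma^2$. Put $b=(1-\eta/2)^{-1}$ and $t_j=\sigma\sqrt m\,b^j$ for $j\in\mathbb Z$. Then
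$$0\le\overline G(\theta)-G(\theta)\le\sup_j\,(S(t_j)-t_{j-1})_+,\qquad\mathbb E(S(t_j)-t_{j-1})_+^2\le2w\,e^{-\eta^2t_j^2/(8w)}.$$
Use the first choice of $w$ for $j\le0$ and the second for $j>0$. The left side of (17) is then at most
$$4\sigma^2e^{-\eta^2(m-1)/8}\sum_{j\le0}b^{2j}+8\sigma^2\sum_{j>0}e^{-\eta^2mb^{2j}/32}=o(\sigma^2).$$

Next, divide the radial interval into $M=\lceil\ell/\rho\rceil$ equal pieces. Their length lies in $[\rho/2,\rho]$. Place an independent copy of $G$ on each piece, and call the resulting field on $\Gamma$ again $G$. It is an isotropic Gaussian vector in a subspace of dimension $MN$, with $\mathbb E\|G\|_2^2=\sigma^2$.

Let $\delta(d)$ be the distance from $d$ to the nearest endpoint of its piece. Define $F(d,\theta)$ by projecting that piece's $\overline G(\theta)$ onto $[-\delta(d),\delta(d)]$, and set $F=0$ outside $\Gamma$. Then $|F|\le\rho/2$, and $F$ is 1-Lipschitz in each of its two arguments. So $p=1/2+\Lambda F$, with the flat design, belongs to the model.

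We have $|F-G|\le|\overline G-G|+(|G|-\delta)_+$. Together with (17) and $\rho/\sigma\to\infty$, this gives $\mathbb E\|F-G\|_2^2=o(\sigma^2)$.

The mutual information $I$ between $G$ and the data is at most the mean divergence from the model $p\equiv1/2$. Using $\operatorname{kl}(p\,\|\,1/2)\le4(p-1/2)^2$,
$$I\le\nu\ell\Lambda^2\rho^2=\ell\rho^{-m}=o(MN).$$
The Gaussian rate–distortion bound states that every estimator $\widetilde G$ satisfies $\mathbb E\|\widetilde G-G\|_2^2\ge\sigma^2e^{-2I/(MN)}$ (Cover & Thomas, 2006, Chapter 10). Apply it to $\widetilde G=(\widetilde p-1/2)/\Lambda$. The triangle inequality gives $\mathcal R_2\ge(1-o(1))\Lambda\sigma$.

Letting $\eta\downarrow0$ completes the proof. □

### A.6 Limits of Local Averaging

**Proposition 2** (Nonnegative weights)**.** *Assume (2). Let $\widetilde p(\gamma)=\sum_iW_i(\gamma)Z_i$, where the weights are nonnegative, sum to one, and depend only on $\gamma,V_1,\dots,V_n$. Then*
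$$\sup_{P\in\mathcal P}\big(\mathbb E\|\widetilde p-p\|_2^2\big)^{1/2}\ge\frac{\Lambda\rho}{160\sqrt m}.$$

*Proof.* Use the flat design, and let
$$\alpha=\mathbb E\int\sum_iW_i(\gamma)\,\mathbb I[\operatorname{dist}(V_i,\gamma)\le\rho]\,d\mu(\gamma).$$

Suppose first that $\alpha\ge1/2$. A ball of radius $\rho$ has expected count at most $\nu\rho^m=(\Lambda\rho)^{-2}$. Cauchy–Schwarz then gives $\mathbb E\int\sum_iW_i^2\,d\mu\ge(\Lambda\rho)^2/4$. At $p\equiv1/2$, the squared risk is at least $(\Lambda\rho)^2/16$.

Suppose instead that $\alpha<1/2$. View probes as points of $\mathbb R^{m+1}$, where $|\gamma-\gamma'|\le\operatorname{dist}(\gamma,\gamma')\le2|\gamma-\gamma'|$. Let $\xi$ be standard normal in $\mathbb R^{m+1}$, and let $\Phi$ be an independent uniform phase. Put
$$a=\frac{\Lambda\rho}{10\sqrt m},\qquad g(\gamma)=a\cos\big(2\langle\xi,\gamma\rangle/\rho+\Phi\big).$$
The event $E=\{|\xi|\le5\sqrt m\}$ has probability at least $15/16$. On $E$, the landscape $p=1/2+g$ satisfies (A1) and takes values in $[0,1]$.

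Up to sign, the bias given the design is $b(\gamma)=\sum_iW_i(\gamma)(g(\gamma)-g(V_i))$. Averaging over the phase gives
$$\mathbb E_\Phi[g(\gamma)b(\gamma)]=\frac{a^2}2\sum_iW_i(\gamma)\Big(1-\cos\frac{2\langle\xi,\gamma-V_i\rangle}\rho\Big).$$
All terms are nonnegative. If $\operatorname{dist}(V_i,\gamma)>\rho$, the expectation over $\xi$ of $\mathbb I_E$ times the bracket is at least $1-e^{-1/2}-1/8>1/4$. Hence
$$\mathbb E\big[\mathbb I_E\langle g,b\rangle\big]\ge a^2(1-\alpha)/8\ge a^2/16.$$
Since $|g|\le a$, Cauchy–Schwarz gives $\mathbb E[\mathbb I_E\|b\|_2^2]\ge a^2/256$. Some admissible landscape therefore has risk at least $a/16$. □
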